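\documentclass[10pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,array,cite}

\theoremstyle{plain}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lem}{\textbf{Lemma}}
\newtheorem{corollary}{\textbf{Corollary}}
\theoremstyle{definition}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{remark}{\textbf{Remark}}

\newcommand{\Sn}{\mathcal{S}_{\eta}}
\newcommand{\Fs}{\mathbf{F}_{s}}
\newcommand{\Fh}{\mathbf{F}_{h}}
\newcommand{\Ft}{\tilde{\mathbf{F}}_{s}}
\newcommand{\Lt}{\mathcal{L}_{2}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\df}{\,\mathrm{d}f}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Capacity of Sampled Gaussian Channels:\\ A Short Proof by Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen, Eldar, and Goldsmith expressed the information capacity of an undersampled Gaussian channel as a water-filling integral, for receivers built from a filter, a filter bank, or modulation and filter banks. We give one short proof of all three formulas. It applies to any real linear time-invariant Gaussian channel whose signal-to-noise ratio is bounded over frequency, followed by a periodic linear sampler whose samples have finite noise variance. These conditions hold in the setting of the original theorems. We regard a block of samples as an orthogonal projection. The projections converge as the block grows, and averaging over the periods in the block gives the limiting distribution of the channel gains. The proof involves no discretization, no inverse of a block noise covariance, and no Toeplitz theory. It also covers samplers that are not right-invertible.
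\end{abstract}

\section{Introduction}

A receiver that samples below the Nyquist rate folds many frequencies onto one another. Chen, Eldar, and Goldsmith \cite{CEG13} showed that each set of aliased frequencies behaves as a multiple-input multiple-output (MIMO) channel, and that capacity is obtained by water-filling over the gains of these channels. The formula is easy to guess. Proving it is harder, because capacity is defined through finite blocks, and a time-limited input observed through finitely many correlated samples does not separate over frequency. This paper addresses two questions: (1) how directly can one pass from finite blocks to the formula; (2) which regularity conditions does that passage need?

\subsection{Related Work}

The capacity formulas are Theorems 2, 4, and 6 of \cite{CEG13}. Their proofs discretize time, exchange the discretization limit with the block-length limit, and whiten the sampled noise. Whitening destroys the Toeplitz structure, which is restored through asymptotic equivalence \cite{Gray06} so that a spectral theorem for block Toeplitz matrices \cite{Tilli98} can be applied. The closest later work is the companion paper \cite{CGE14}. It states the formula for general periodic samplers, under its own regularity and right-invertibility conditions, and avoids discretization by using correlation functions. It retains the whitening step and the block Toeplitz asymptotics. It also describes sampling as a projection, in an argument offered as intuition.

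For channels without a sampler, the classical treatments are those of Gallager \cite[Ch.~8]{Gallager68} and, for discrete-time vector channels, Brandenburg and Wyner \cite{BW74}. Kim \cite{Kim10} treats discrete-time scalar channels without Szeg\H{o}'s eigenvalue theorem. Liu \emph{et al.} \cite{LBHS18} derive the information rate of a stationary Gaussian input in white noise by elementary means, using fine sampling, circulant matrices, and polynomial approximation. These works do not address undersampling.

Our tools are known in other settings. Viewing colored noise as filtered white noise and diagonalizing a finite block follow \cite[Ch.~8]{Gallager68}. That the projection onto a shift-invariant space acts on each aliased set separately goes back to Helson \cite{Helson64} and de Boor, DeVore, and Ron \cite{BDR94}. Averaging a local trace over translates is the standard way to construct the integrated density of states \cite{PF92}, and is related to the operator-algebraic Szeg\H{o} theorems of Arveson \cite{Arveson94} and B\'edos \cite{Bedos97}. We prove the versions that we need.

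\subsection{Contribution}

The formulas belong to \cite{CEG13,CGE14}; our contribution is the proof. We assume a real channel with bounded signal-to-noise ratio (SNR), and a periodic linear sampler with finite noise variance per sample.
\begin{itemize}
\item \textbf{Projection in place of whitening.} A block of samples is equivalent to the projection of a signal in white noise onto a finite-dimensional space. This description is exact. The projections converge as the block grows, however ill-conditioned the noise covariance may be.
\item \textbf{Averaging in place of Toeplitz asymptotics.} We split a trace over the block into one term per period. Away from the two ends, each term is close to its value for an infinite block. The argument needs only polynomial approximation and dominated convergence.
\item \textbf{One proof for three samplers.} Theorems 2, 4, and 6 of \cite{CEG13} follow by substitution. Their continuity and right-invertibility hypotheses are not used, and their decay hypothesis is used only to bound the SNR.
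\end{itemize}
The only capacity result we quote is water-filling for finitely many parallel channels.

\begin{table}
\caption{Notation}
\label{tab:notation}
\centering
\begin{tabular}{>{\raggedright}p{0.8in}>{\raggedright}p{2.3in}}
$H(f)$, $\Sn(f)$ & channel response, noise spectral density\tabularnewline
$H_{\eta}(f)$ & $H(f)/\sqrt{\Sn(f)}$, set to $0$ where $\Sn(f)=0$\tabularnewline
$\tau$, $m$ & period of the sampler, samples per period\tabularnewline
$f_s$, $T_s$ & total sampling rate $m/\tau$, and $1/f_s$\tabularnewline
$\Omega$ & the interval $[-1/(2\tau),1/(2\tau))$\tabularnewline
$\Lt$, $\ell_2$ & square-integrable functions on $\mathbb{R}$, square-summable sequences on $\ZZ$\tabularnewline
$\hat{u}(f)$, $\ip{u}{v}$ & $\int u(t)e^{-j2\pi ft}\mathrm{d}t$, and $\int u\bar{v}$\tabularnewline
$[x]^{+}$, $\log^{+}x$ & positive parts of $x$ and of $\log x$ (base $e$)\tabularnewline
\end{tabular}
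\end{table}

\subsection{Organization}

Section~\ref{sec:prelim} sets up the model. Section~\ref{sec:periodic} states the capacity theorem for periodic samplers, and Section~\ref{sec:three} deduces the three theorems of \cite{CEG13}. Appendix~\ref{app:main} proves the theorem from three lemmas, which are proved in Appendix~\ref{app:lemmas}. Table~\ref{tab:notation} collects the notation.

\section{Preliminaries: Sampled Gaussian Channels}\label{sec:prelim}

\subsection{Capacity Definition}

We use the model of \cite{CEG13}. The channel output is
\[
r(t)=h(t)*x(t)+\eta(t),
\]
where $\eta$ is stationary zero-mean Gaussian noise with spectral density $\Sn$, independent of the input $x$. Signals and impulse responses are real, as the factor $1/2$ in the formulas of \cite{CEG13} presupposes. The input vanishes outside $(0,T]$ and obeys $\mathbb{E}\|x\|^{2}\leq PT$, where $P>0$. If $\mathbf{y}_{T}$ denotes the samples taken at times in $(0,T]$, the capacity is
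\begin{equation}
C(f_s)=\lim_{T\to\infty}C_{T},\qquad C_{T}=\frac{1}{T}\sup I(x;\mathbf{y}_{T}).\label{eq:def}
\end{equation}
The supremum is over all input distributions. Restricting it to regular inputs, as is done in \cite{CEG13}, gives the same limit (Remark~\ref{rem:regular}). We rely on the following standard result.

\begin{theorem}[{\cite[Theorem 7.5.1]{Gallager68}}]\label{thm:parallel}
Consider finitely many channels $v_{d}=\sqrt{\mu_{d}}\,\xi_{d}+z_{d}$, where $\mu_{d}>0$ and the $z_{d}$ are i.i.d.\ standard Gaussian variables independent of the inputs. Subject to $\sum_{d}\mathbb{E}\xi_{d}^{2}\leq\mathcal{E}$, the maximum of $I(\boldsymbol{\xi};\mathbf{v})$ is $\sum_{d}\frac{1}{2}\log^{+}(\nu\mu_{d})$, where $\sum_{d}[\nu-1/\mu_{d}]^{+}=\mathcal{E}$. Independent zero-mean Gaussian inputs attain it.
\end{theorem}

\subsection{Sampling Mechanisms}

A periodic linear sampler is described by its response to a tone: the signal $e^{j2\pi ft}$ produces $G_{i}(f)e^{j2\pi fk\tau}$ as the $i$th sample of the $k$th period. This leads to the following model.

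\begin{definition}
A \emph{periodic sampler} with period $\tau$ and responses $G_{1},\dots,G_{m}$, where $G_{i}(-f)=\overline{G_{i}(f)}$, takes in each interval $(k\tau,(k+1)\tau]$ the $m$ samples
\begin{equation}
y_{i}[k]=\int G_{i}(f)H(f)\hat{x}(f)e^{j2\pi fk\tau}\df+\eta_{i}[k].\label{eq:samples}
\end{equation}
The $\eta_{i}[k]$ are zero-mean, jointly Gaussian, and independent of $x$, with
\begin{equation}
\mathbb{E}\,\eta_{i}[k]\eta_{i'}[k']=\int G_{i}\overline{G_{i'}}\,\Sn\,e^{j2\pi f(k-k')\tau}\df.\label{eq:cov}
\end{equation}
\end{definition}

We make two assumptions, under which these integrals converge absolutely.
\begin{itemize}
\item[(A1)] \emph{Finite noise variance:} $\int|G_{i}|^{2}\Sn\df<\infty$ for each $i$.
\item[(A2)] \emph{Bounded SNR:} $|H|^{2}\leq\kappa\Sn$ almost everywhere (a.e.), for some constant $\kappa>0$.
\end{itemize}
The three mechanisms of \cite{CEG13} are periodic samplers.

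\subsubsection{A filter}
The signal $r$ passes through a filter $S(f)$ and is sampled at the multiples of $T_{s}$. Here $\tau=T_{s}$, $m=1$, and $G_{1}(f)=S(f)e^{j2\pi f\tau}$.

\subsubsection{A filter bank}
Each of $M$ filters $S_{i}(f)$ is sampled at the multiples of $MT_{s}$. Here $\tau=MT_{s}$, $m=M$, and $G_{i}(f)=S_{i}(f)e^{j2\pi f\tau}$.

\subsubsection{Modulation and filter banks}
Branch $\alpha\in\{1,\dots,M\}$ applies a filter $P_{\alpha}(f)$, multiplies by a waveform $q_{\alpha}(t)=\sum_{u}c_{\alpha}^{u}e^{j2\pi uf_{q}t}$ of period $T_{q}=1/f_{q}$, applies a filter $S_{\alpha}(f)$, and samples at the multiples of $MT_{s}$. It is assumed that $aMT_{s}=bT_{q}$ for coprime integers $a$ and $b$. We take this common value as $\tau$, so that $m=aM$. Following a tone through branch $\alpha$ to the sampling time $lMT_{s}$, $1\leq l\leq a$, gives
\begin{equation}
G_{(\alpha,l)}(f)=P_{\alpha}(f)\sum_{u}c_{\alpha}^{u}S_{\alpha}(f+uf_{q})e^{j2\pi(f+uf_{q})lMT_{s}}.\label{eq:Gmod}
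\end{equation}
Sampling $k\tau$ later multiplies this by $e^{j2\pi fk\tau}$, because $f_{q}\tau=b$ is an integer.

\section{Periodic Sampling}\label{sec:periodic}

\subsection{Main Results}

For $f\in\Omega$, define an $m\times\infty$ matrix $\Fs$ and an infinite diagonal matrix $\Fh$, with columns indexed by $l\in\ZZ$, by
\begin{align*}
(\Fs(f))_{i,l}&=G_{i}(f+l/\tau)\sqrt{\Sn(f+l/\tau)},\\
(\Fh(f))_{l,l}&=H_{\eta}(f+l/\tau).
\end{align*}
By (A1), the rows of $\Fs$ lie in $\ell_{2}$ for a.e.\ $f$. Put $\Ft=(\Fs\Fs^{*})^{-1/2}\Fs$, using the pseudoinverse if $\Fs\Fs^{*}$ is singular. Let $\lambda_{1}(f)\geq\dots\geq\lambda_{m}(f)$ be the eigenvalues of $\Ft\Fh\Fh^{*}\Ft^{*}$. By (A2), they lie in $[0,\kappa]$.

\begin{theorem}\label{thm:main}
For a periodic sampler satisfying (A1) and (A2), the limit in (\ref{eq:def}) exists and equals
\begin{equation}
C(f_{s})=\int_{\Omega}\frac{1}{2}\sum_{i=1}^{m}\log^{+}\bigl(\nu\lambda_{i}(f)\bigr)\df,\label{eq:cap}
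\end{equation}
where $\nu$ is the unique solution of
\begin{equation}
\int_{\Omega}\sum_{i=1}^{m}\left[\nu-\frac{1}{\lambda_{i}(f)}\right]^{+}\df=P.\label{eq:power}
\end{equation}
Zero eigenvalues contribute to neither integral. In the trivial case where $\lambda_{1}=0$ a.e., (\ref{eq:power}) has no solution and $C(f_{s})=0$.
\end{theorem}

\begin{IEEEproof}See Appendix~\ref{app:main}.\end{IEEEproof}

\subsection{Approximate Analysis}

The following heuristic from \cite{CEG13} explains the formula; the proof does not rely on it. Suppose that transmission and observation last forever. Collect the input spectrum on the aliased set $f+\ZZ/\tau$ into a vector $\mathbf{x}$. The receiver sees $\Fs(\Fh\mathbf{x}+\mathbf{z})$ with $\mathbf{z}$ white, which amounts to seeing the projection of $\Fh\mathbf{x}+\mathbf{z}$ onto $(\ker\Fs)^{\perp}$. This is a MIMO channel with power gains $\lambda_{i}(f)$, and water-filling over $i$ and $f$ suggests (\ref{eq:cap}). What needs proof is that long finite blocks have the same distribution of gains.

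\subsection{Proof Sketch}

\subsubsection{Finite blocks}
Let $A$ be the filter $H_{\eta}$. Each sample is the inner product of $Ax$ plus white noise with a known waveform. For a set $J$ of periods, let $\Pi_{J}$ project onto the span of the corresponding waveforms, and let $\chi_{J}$ restrict a signal to these periods. The gains of the block are exactly the eigenvalues of $K_{J}=\chi_{J}A^{*}\Pi_{J}A\chi_{J}$.

\subsubsection{The infinite block}
The operator $K_{\ZZ}$ acts separately on each aliased set, where its nonzero eigenvalues are the nonzero $\lambda_{i}(f)$.

\subsubsection{Averaging}
Both rate and power have the form $\tr g(K_{J})$ for a continuous function $g$. This trace is a sum of one term per period. For a period far from both ends of $J$, the term is close to the corresponding one for $K_{\ZZ}$, and almost all periods of a long block are of this kind.

\section{Filters, Filter Banks, and Modulation Banks}\label{sec:three}

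\subsection{Main Results}

We now specialize Theorem~\ref{thm:main}, keeping its conventions for zero gains. Section~\ref{sub:hyp} checks that the hypotheses of \cite{CEG13} give (A1) and (A2).

\begin{corollary}[{cf.\ \cite[Theorem 2]{CEG13}}]\label{cor:filter}
For a single filter satisfying (A1) and (A2),
\[
C(f_{s})=\int_{-f_{s}/2}^{f_{s}/2}\frac{1}{2}\log^{+}\bigl(\nu\gamma^{\mathrm{s}}(f)\bigr)\df,
\]
where $\int_{-f_{s}/2}^{f_{s}/2}[\nu-1/\gamma^{\mathrm{s}}(f)]^{+}\df=P$ and, with $0/0=0$,
\[
\gamma^{\mathrm{s}}(f)=\frac{\sum_{l}|H(f-lf_{s})S(f-lf_{s})|^{2}}{\sum_{l}|S(f-lf_{s})|^{2}\Sn(f-lf_{s})}.
\]
\end{corollary}

\begin{IEEEproof}
Since $\Fs$ is a single row, $\lambda_{1}=\|\Fs\Fh\|^{2}/\|\Fs\|^{2}=\gamma^{\mathrm{s}}$.
\end{IEEEproof}

\begin{corollary}[{cf.\ \cite[Theorem 4]{CEG13}}]\label{cor:bank}
For a bank of $M$ filters satisfying (A1) and (A2), the capacity is given by (\ref{eq:cap}) and (\ref{eq:power}) with $m=M$, integration over $|f|\leq f_{s}/(2M)$, and
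\[
(\Fs)_{i,l}=\bigl(S_{i}\sqrt{\Sn}\bigr)\Bigl(f-\frac{lf_{s}}{M}\Bigr),\quad(\Fh)_{l,l}=H_{\eta}\Bigl(f-\frac{lf_{s}}{M}\Bigr).
\]
\end{corollary}

\begin{IEEEproof}
These matrices differ from those of Theorem~\ref{thm:main} by the relabeling $l\to-l$ and a scalar factor $e^{j2\pi f\tau}$ in $\Fs$. Neither changes the eigenvalues.
\end{IEEEproof}

For modulation banks, write $f_{v}=-f+vf_{q}/b$ and set
\[
(\mathbf{F}^{\eta})_{(\alpha,l),v}=G_{(\alpha,l)}(f_{v})\sqrt{\Sn(f_{v})},\quad(\mathbf{F}^{h})_{v,v}=H_{\eta}(f_{v}),
\]
with $G_{(\alpha,l)}$ as in (\ref{eq:Gmod}). These are the matrices of \cite[Theorem 6]{CEG13}.\footnote{The prefilter factor appears once, as in \cite[Appendix D]{CEG13}. The definition preceding Theorem 6 there repeats it, evidently by a misprint.}

\begin{corollary}[{cf.\ \cite[Theorem 6]{CEG13}}]\label{cor:mod}
For modulation and filter banks satisfying $aMT_{s}=bT_{q}$, (A1), and (A2), the capacity is given by (\ref{eq:cap}) and (\ref{eq:power}) with $m=aM$, integration over $|f|\leq f_{s}/(2aM)$, and $\lambda_{i}(f)$ the eigenvalues of
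\[
(\mathbf{F}^{\eta}\mathbf{F}^{\eta*})^{-\frac{1}{2}}\mathbf{F}^{\eta}\mathbf{F}^{h}\mathbf{F}^{h*}\mathbf{F}^{\eta*}(\mathbf{F}^{\eta}\mathbf{F}^{\eta*})^{-\frac{1}{2}}.
\]
\end{corollary}

\begin{IEEEproof}
We have $1/\tau=f_{q}/b=f_{s}/(aM)$. Hence $\mathbf{F}^{\eta}(f)=\Fs(-f)$ and $\mathbf{F}^{h}(f)=\Fh(-f)$, and the range of integration is symmetric.
\end{IEEEproof}

\subsection{Discussion and an Example}\label{sub:hyp}

\subsubsection{The original hypotheses}
All three theorems of \cite{CEG13} assume that the inverse Fourier transform $h_{\eta}$ of $H_{\eta}$ is a function with tails $o(|t|^{-\epsilon})$ for some $\epsilon>1$. Being locally integrable, $h_{\eta}$ is then integrable. Thus $|H_{\eta}|\leq\int|h_{\eta}|$, which is (A2).

Theorem 2 of \cite{CEG13} assumes that $S\sqrt{\Sn}$ is bounded and integrable, which gives (A1). In Theorems 4 and 6, (A1) is implicit in the model, since without it the noise samples are not defined. It is automatic for the bounded integrable impulse responses used there whenever $\Sn$ is bounded or integrable and the $q_{\alpha}$ are bounded: each $G_{i}$ is then the transform of a function in $\mathcal{L}_{1}\cap\Lt$. The three corollaries therefore contain the three theorems. They also admit ideal band-pass filters, whose impulse responses are not integrable, provided that the noise has finite power in the passband.

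\subsubsection{A sampler that is not right-invertible}
Take $f_{s}=1$ and $\Sn=1$. Let $S$ be smooth, even, positive on $(-\frac14,\frac14)$, and zero elsewhere. Let $H$ be smooth, real, even, compactly supported, and equal to $1$ on that interval. Corollary~\ref{cor:filter} gives $C=\frac{1}{4}\log(1+2P)$.

This example meets the stated hypotheses of \cite[Theorem 2]{CEG13}, but not the lower bound on the folded spectrum used in its proof \cite[Lemma 4]{CEG13}. The bound matters for that method. The noise covariance of $n$ samples is a nonsingular Toeplitz matrix with symbol $|S|^{2}$, and the Toeplitz approximation of the signal matrix has the same symbol. Whitening the approximation would give $n$ unit gains and the incorrect value $\frac{1}{2}\log(1+P)$. Our proof makes no such approximation and needs no separate argument for this case.

\section{Conclusions and Future Work}

For bounded SNR and finite noise variance, the capacity formula for periodic sampling follows from shift invariance and the convergence of nested projections. This gives a common proof of the three capacity theorems of \cite{CEG13}. The argument provides no rate of convergence in the block length. Obtaining one would require a quantitative estimate of how quickly the projections converge. Unbounded SNR and aperiodic sampling also lie outside the present proof.

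\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We first express the capacity of a finite block through the eigenvalues of one operator. We then find their limiting distribution and pass to the limit in the water-filling equations.

\subsection{The Sampled Channel as a Projection}

Let $A$ be the filter with response $H_{\eta}$, so that $\|A\|^{2}\leq\kappa$, and let $U$ be the delay by $\tau$. By (A1), there are real waveforms $w_{i,k}=U^{k}w_{i,0}\in\Lt$ with
\[
\hat{w}_{i,k}(f)=\overline{G_{i}(f)}\sqrt{\Sn(f)}\,e^{-j2\pi fk\tau}.
\]
Let $W$ be unit white noise independent of $x$. That is, $W(w)$ is a zero-mean Gaussian family, linear in the real waveform $w$, with $\mathbb{E}\,W(w)W(w')=\ip{w}{w'}$. By Parseval's identity, the model (\ref{eq:samples})--(\ref{eq:cov}) has the same joint law as
\begin{equation}
y_{i}[k]=Y(w_{i,k}),\qquad Y(w):=\ip{Ax}{w}+W(w).\label{eq:white}
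\end{equation}

For $J\subseteq\ZZ$, let $V_{J}$ be the closed span of $\{w_{i,k}:1\leq i\leq m,\ k\in J\}$, and let $\Pi_{J}$ be the orthogonal projection onto $V_{J}$. Let $\chi_{J}$ be multiplication by the indicator of $\bigcup_{k\in J}(k\tau,(k+1)\tau]$. Define
\[
K_{J}=\chi_{J}A^{*}\Pi_{J}A\chi_{J},\qquad0\preceq K_{J}\preceq\kappa I.
\]
We abbreviate $\Pi=\Pi_{\ZZ}$, $K=K_{\ZZ}=A^{*}\Pi A$, and $K_{n}=K_{\{0,\dots,n-1\}}$. The operator $K_{n}$ has finite rank.

For a real continuous function $g$ on $[0,\kappa]$, the operator $g(K_{J})$ has its usual meaning \cite[Theorem VII.1]{RS80}. We use only that $\|g(K_{J})\|\leq\max|g|$ and that $g\geq0$ implies $g(K_{J})\succeq0$. The rate and the power of a subchannel with gain $\lambda$ at water level $\nu>0$ are
\[
\rho_{\nu}(\lambda)=\tfrac{1}{2}\log^{+}(\nu\lambda),\qquad\pi_{\nu}(\lambda)=[\nu-1/\lambda]^{+},
\]
both equal to $0$ at $\lambda=0$. Put
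\[
R_{n}(\nu)=\frac{\tr\rho_{\nu}(K_{n})}{n\tau},\qquad P_{n}(\nu)=\frac{\tr\pi_{\nu}(K_{n})}{n\tau}.
\]

\begin{lem}\label{lem:block}
If $K_{n}\neq0$, then $C_{n\tau}=R_{n}(\nu_{n})$, where $\nu_{n}$ solves $P_{n}(\nu_{n})=P$.
\end{lem}

\begin{IEEEproof}See Appendix~\ref{app:block}.\end{IEEEproof}

\subsection{Eigenvalues per Unit Time}

Fix an orthonormal basis $\{e_{d}\}$ of the functions in $\Lt$ that vanish outside $(0,\tau]$. Let $g$ be continuous on $[0,\kappa]$ with $0\leq g(\lambda)\leq c\lambda$ for some constant $c$. The contribution of period $0$ to the trace of $g(K_{J})$ is
\[
\theta_{g}(J):=\sum_{d}\ip{g(K_{J})e_{d}}{e_{d}}.
\]

\begin{lem}\label{lem:alias}
$\displaystyle\theta_{g}(\ZZ)=\tau\int_{\Omega}\sum_{i=1}^{m}g(\lambda_{i}(f))\df$.
\end{lem}

\begin{IEEEproof}See Appendix~\ref{app:alias}.\end{IEEEproof}

\begin{lem}\label{lem:average}
$\displaystyle\lim_{n\to\infty}\frac{1}{n}\tr g(K_{n})=\theta_{g}(\ZZ)$.
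\end{lem}

\begin{IEEEproof}See Appendix~\ref{app:average}.\end{IEEEproof}

\subsection{Capacity via Convergence of the Water Level}

If $\lambda_{1}=0$ a.e., then $\Fs\Fh=(\Fs\Fs^{*})^{1/2}\Ft\Fh=0$. So $G_{i}H=0$ a.e.\ for every $i$, the samples do not depend on $x$, and $C_{T}=0$. We exclude this case from now on.

Write $R_{\infty}(\nu)$ and $P_{\infty}(\nu)$ for the integrals in (\ref{eq:cap}) and (\ref{eq:power}). The functions $\rho_{\nu}$ and $\pi_{\nu}$ are continuous and obey $0\leq\rho_{\nu}(\lambda)\leq\nu\lambda/2$ and $0\leq\pi_{\nu}(\lambda)\leq\nu^{2}\lambda$. Lemmas~\ref{lem:alias} and \ref{lem:average} therefore give, for each $\nu>0$,
\[
R_{n}(\nu)\to R_{\infty}(\nu),\qquad P_{n}(\nu)\to P_{\infty}(\nu).
\]
Both limits are continuous in $\nu$, by dominated convergence. Moreover, $P_{\infty}$ vanishes for $\nu\leq1/\kappa$, increases strictly once it is positive, and tends to infinity. Hence (\ref{eq:power}) has a unique solution $\nu$.

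Take $0<\nu'<\nu<\nu''$. For large $n$ we have $P_{n}(\nu')<P<P_{n}(\nu'')$, and in particular $K_{n}\neq0$. Since $P_{n}$ and $R_{n}$ are nondecreasing, Lemma~\ref{lem:block} yields $\nu'<\nu_{n}<\nu''$ and
\[
R_{n}(\nu')\leq C_{n\tau}\leq R_{n}(\nu'').
\]
Letting $n\to\infty$ and then $\nu',\nu''\to\nu$ shows that $C_{n\tau}\to R_{\infty}(\nu)$.

Finally, $TC_{T}$ is nondecreasing in $T$, because a longer block allows more inputs and provides more samples. For $n\tau\leq T<(n+1)\tau$ this gives
\[
\frac{n}{n+1}\,C_{n\tau}\leq C_{T}\leq\frac{n+1}{n}\,C_{(n+1)\tau},
\]
so $C_{T}\to R_{\infty}(\nu)$. This proves the theorem.

\section{Proofs of Auxiliary Lemmas}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:block}}\label{app:block}

Let $J=\{0,\dots,n-1\}$. The real finite-rank operator $\Pi_{J}A\chi_{J}$ has a singular value decomposition
\[
\Pi_{J}A\chi_{J}u=\sum_{d=1}^{D}\sqrt{\mu_{d}}\,\ip{u}{\phi_{d}}\psi_{d}.
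\]
Here the $\mu_{d}$ are the nonzero eigenvalues of $K_{n}$, the $\phi_{d}$ are real, orthonormal, and vanish outside $(0,n\tau]$, and the $\psi_{d}$ are real and orthonormal in $V_{J}$. Extend the $\psi_{d}$ to a real orthonormal basis of $V_{J}$.

This basis and the waveforms $w_{i,k}$, $k\in J$, span the same space. By (\ref{eq:white}), the samples and the variables $Y(\psi_{d})$ are therefore linear functions of each other. Since $x=\chi_{J}x$ and $\psi_{d}=\Pi_{J}\psi_{d}$,
\[
Y(\psi_{d})=\sqrt{\mu_{d}}\,\xi_{d}+W(\psi_{d}),\quad\xi_{d}:=\ip{x}{\phi_{d}},\quad d\leq D,
\]
while $Y(\psi_{d})=W(\psi_{d})$ for $d>D$. The $W(\psi_{d})$ are i.i.d.\ standard Gaussian. Thus $I(x;\mathbf{y}_{n\tau})$ is the mutual information across these $D$ parallel channels.

Bessel's inequality gives $\sum_{d}\xi_{d}^{2}\leq\|x\|^{2}$. Conversely, any $\boldsymbol{\xi}$ is produced with equality by $x=\sum_{d}\xi_{d}\phi_{d}$. The lemma now follows from Theorem~\ref{thm:parallel} with $\mathcal{E}=Pn\tau$.

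\begin{remark}\label{rem:regular}
The optimal input above has independent zero-mean Gaussian coefficients $\xi_{d}$. Replace each $\phi_{d}$ by a nearby smooth function of unit norm supported in $(0,n\tau)$. The expected energy is unchanged. The mutual information is the log-determinant of a finite matrix that depends continuously on the $\phi_{d}$, so it changes arbitrarily little. Hence Theorem~\ref{thm:main} also holds for any class of inputs that contains the Gaussian combinations of finitely many smooth waveforms. Such inputs have continuous paths, bounded variance, and laws that vary uniformly continuously in time, as required in \cite{CEG13}.
\end{remark}

\subsection{Proof of Lemma~\ref{lem:alias}}\label{app:alias}

For $u\in\Lt$ and $f\in\Omega$, let $\mathbf{u}(f)=(\hat{u}(f+l/\tau))_{l\in\ZZ}$. By Parseval's identity, $u\mapsto\mathbf{u}$ is a unitary map onto the square-integrable $\ell_{2}$-valued functions on $\Omega$. Under this map, $A$ becomes multiplication by $\Fh(f)$.

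To identify $\Pi$, observe that
\[
\ip{u}{w_{i,k}}=\int_{\Omega}\bigl(\Fs(f)\mathbf{u}(f)\bigr)_{i}\,e^{j2\pi fk\tau}\df.
\]
The function $(\Fs\mathbf{u})_{i}$ is integrable by the Cauchy--Schwarz inequality, so it vanishes a.e.\ exactly when all its Fourier coefficients do. Hence $\Pi u=0$ if and only if $\Fs\mathbf{u}=0$ a.e. Now $\mathbf{Q}(f):=\Ft^{*}\Ft$ is the orthogonal projection with kernel $\ker\Fs(f)$, and it is measurable in $f$. Multiplication by $\mathbf{Q}$ is thus an orthogonal projection with the same kernel as $\Pi$, so it equals $\Pi$.

It follows that $K$ is multiplication by
\[
\mathbf{K}(f)=(\Ft\Fh)^{*}(\Ft\Fh),
\]
whose nonzero eigenvalues are those of $\Ft\Fh\Fh^{*}\Ft^{*}$. Then $g(K)$ is multiplication by $g(\mathbf{K}(f))$. This is clear for polynomials and extends to $g$ by uniform approximation.

If $u$ vanishes outside $(0,\tau]$, then $\tau^{-1/2}\mathbf{u}(f)$ lists the coefficients of $u(t)e^{-j2\pi ft}$ in the orthonormal basis $\{\tau^{-1/2}e^{j2\pi lt/\tau}\}_{l}$ on $(0,\tau]$. Consequently $\{\tau^{-1/2}\mathbf{e}_{d}(f)\}_{d}$ is an orthonormal basis of $\ell_{2}$ for each $f$. Exchanging a sum and an integral of nonnegative terms, we obtain
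\begin{align*}
\theta_{g}(\ZZ)&=\int_{\Omega}\sum_{d}\ip{g(\mathbf{K}(f))\mathbf{e}_{d}(f)}{\mathbf{e}_{d}(f)}\df\\
&=\tau\int_{\Omega}\tr g(\mathbf{K}(f))\df.
\end{align*}
Since $g(0)=0$, the last trace equals $\sum_{i}g(\lambda_{i}(f))$.

\subsection{Proof of Lemma~\ref{lem:average}}\label{app:average}

The functions $U^{k}e_{d}$, $0\leq k<n$, form an orthonormal basis of the signals on $(0,n\tau]$, and $g(K_{n})$ vanishes on the orthogonal complement. Since $A$ commutes with $U$, we have $U^{-k}K_{J}U^{k}=K_{J-k}$. Computing the trace in this basis gives
\begin{equation}
\tr g(K_{n})=\sum_{k=0}^{n-1}\theta_{g}\bigl(\{-k,\dots,n-1-k\}\bigr).\label{eq:sum}
\end{equation}

For any $J$ containing $0$, we have $\chi_{J}e_{d}=e_{d}$ and $V_{J}\subseteq V_{\ZZ}$, so
\begin{equation}
0\leq\ip{g(K_{J})e_{d}}{e_{d}}\leq c\|\Pi_{J}Ae_{d}\|^{2}\leq c\ip{Ke_{d}}{e_{d}}.\label{eq:dom}
\end{equation}
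By Lemma~\ref{lem:alias} applied to the identity function, the right side sums over $d$ to at most $cm\kappa$. In particular, $0\leq\theta_{g}(J)\leq cm\kappa$.

Let $J_{N}\supseteq\{-N,\dots,N\}$ be any sequence of sets. For every $u\in\Lt$ we have $\chi_{J_{N}}u\to u$. We also have $\Pi_{J_{N}}u\to\Pi u$, because finite combinations of the $w_{i,k}$ are dense in $V_{\ZZ}$. Such strong convergence is preserved under sums and products of uniformly bounded operators. Hence $p(K_{J_{N}})u\to p(K)u$ for every polynomial $p$, and the Weierstrass theorem gives $g(K_{J_{N}})u\to g(K)u$. By (\ref{eq:dom}) and dominated convergence in $d$, we conclude that $\theta_{g}(J_{N})\to\theta_{g}(\ZZ)$.

The sequence was arbitrary. So for each $\delta>0$ there is an $N$ such that $|\theta_{g}(J)-\theta_{g}(\ZZ)|\leq\delta$ whenever $J\supseteq\{-N,\dots,N\}$. This covers all but at most $2N$ terms of (\ref{eq:sum}), and therefore
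\[
\left|\frac{1}{n}\tr g(K_{n})-\theta_{g}(\ZZ)\right|\leq\delta+\frac{2Ncm\kappa}{n}.
\]
Letting $n\to\infty$ and then $\delta\to0$ proves the lemma.

\begin{thebibliography}{99}

\bibitem{CEG13}
Y.~Chen, Y.~C. Eldar, and A.~J. Goldsmith, ``Shannon meets Nyquist: Capacity of sampled Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~8, pp. 4889--4914, 2013. arXiv:1109.5415.

\bibitem{Gray06}
R.~M. Gray, ``Toeplitz and circulant matrices: A review,'' \emph{Found. Trends Commun. Inf. Theory}, vol.~2, no.~3, pp. 155--239, 2006.

\bibitem{Tilli98}
P.~Tilli, ``Singular values and eigenvalues of non-Hermitian block Toeplitz matrices,'' \emph{Linear Algebra Appl.}, vol. 272, pp. 59--89, 1998.

\bibitem{CGE14}
Y.~Chen, A.~J. Goldsmith, and Y.~C. Eldar, ``Channel capacity under sub-Nyquist nonuniform sampling,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~8, pp. 4739--4756, 2014. arXiv:1204.6049.

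\bibitem{Gallager68}
R.~G. Gallager, \emph{Information Theory and Reliable Communication}. New York: Wiley, 1968.

\bibitem{BW74}
L.~H. Brandenburg and A.~D. Wyner, ``Capacity of the Gaussian channel with memory: The multivariate case,'' \emph{Bell Syst. Tech. J.}, vol.~53, no.~5, pp. 745--778, 1974.

\bibitem{Kim10}
Y.-H. Kim, ``Feedback capacity of stationary Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~1, pp. 57--85, 2010. arXiv:cs/0602091.

\bibitem{LBHS18}
X.~Liu, R.~Bustin, G.~Han, and S.~Shamai, ``An elementary proof of a classical information-theoretic formula,'' arXiv:1809.01422, 2018.

\bibitem{Helson64}
H.~Helson, \emph{Lectures on Invariant Subspaces}. New York: Academic Press, 1964.

\bibitem{BDR94}
C.~de~Boor, R.~A. DeVore, and A.~Ron, ``The structure of finitely generated shift-invariant spaces in $L_{2}(\mathbb{R}^{d})$,'' \emph{J. Funct. Anal.}, vol. 119, pp. 37--78, 1994.

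\bibitem{PF92}
L.~Pastur and A.~Figotin, \emph{Spectra of Random and Almost-Periodic Operators}. Berlin: Springer, 1992.

\bibitem{Arveson94}
W.~Arveson, ``$C^{*}$-algebras and numerical linear algebra,'' \emph{J. Funct. Anal.}, vol. 122, pp. 333--360, 1994.

\bibitem{Bedos97}
E.~B\'edos, ``On F{\o}lner nets, Szeg\H{o}'s theorem and other eigenvalue distribution theorems,'' \emph{Expo. Math.}, vol.~15, pp. 193--228, 1997.

\bibitem{RS80}
M.~Reed and B.~Simon, \emph{Methods of Modern Mathematical Physics I: Functional Analysis}, rev.~ed. New York: Academic Press, 1980.

\end{thebibliography}

\end{document}
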